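# The Worst Case of the A-Forest Iteration Method for the Stochastic Generalized Transportation Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Qi's A-forest iteration method for the stochastic generalized transportation problem (SGTP) is finite because it never returns to a base A-forest. With $m$ resources and $n$ products, this argument allows $U=(m+1)^n(n+1)^m$ iterations. We show that this bound is sharp up to a factor $2^{O(m+n)}$. Our examples start from the mean-value solution and use the least-index rule, with a suitable numbering of the cells. If the most violated cell is entered instead, the method can take at least $\lfloor (m-3)/2\rfloor^{n-2}$ iterations, which is sharp up to a factor $2^{O(n)}$ when $m\log n=O(n)$. Even with unit transformation coefficients and uniform demands, the least-index rule can take $U^{1-o(1)}$ iterations as $\min(m,n)\to\infty$.

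## 1. Introduction

In 1956, Ferguson and Dantzig [9] solved an aircraft allocation model with discrete random demands. In 1960, Elmaghraby [7] treated continuous demands by solving systems of nonlinear equations. Qi reduced the nonlinear work to equations in one unknown, first for unit transformation coefficients [12] and then for the general SGTP [13]. His A-forest iteration method moves among graphs whose components are trees or one-loop trees. Its convergence theorem [13, Theorem 7.2] rests on the fact that there are finitely many such graphs. In Qi's numerical example, the solution for the mean demands already has the optimal graph. It is natural to ask how much the convergence theorem overestimates the work.

In 1972, Klee and Minty [10] gave exponential examples for the simplex method. In 1973, Zadeh [14] gave network examples whose length is exponential in the number of nodes. Exponential examples for Wolfe's method, whose minor cycles resemble Qi's cutting, were found by De Loera, Haddock and Rademacher [4] and, for many rules, by Disser and Mosis [6]. These two papers do not impose transportation structure.

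A bound of Zadeh's size, $2^{\Theta(m+n)}$, is far below the number of A-forests, which is $n^{2n}2^{O(n)}$ on a square tableau. The closest results that we know concern linear problems. Pak [11] found a monotone path of length $\Omega(n!)$ on the Birkhoff polytope, and Blanchard, De Loera and Louveaux [2] found related paths on other polytopes. Ashutosh et al. [1] designed a variant of policy iteration that visits $\Omega(k^{n/2})$ of the $k^n$ policies of a deterministic decision process. On a square tableau, Pak's bound is about the square root of the number of A-forests.

We close this gap for Qi's method. Put $U(m,n)=(m+1)^n(n+1)^m$. We give three families of instances, all started from the mean-value solution.

1. Under the least-index rule, with a suitable numbering of the cells, the method takes at least $U(m,n)2^{-O(m+n)}$ iterations (Theorem 6.2).
2. Under the largest-violation rule, it takes at least $\lfloor (m-3)/2\rfloor^{n-2}$ iterations (Theorem 6.3).
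3. With unit coefficients and uniform demands, the least-index rule, again with a suitable numbering, takes $U(m,n)^{1-o(1)}$ iterations as $\min(m,n)\to\infty$ (Theorem 7.1).

All instances have positive transformation coefficients, nonnegative costs, piecewise constant densities, and rational data of polynomial length. Every iteration connects two trees and cuts one cell, so no improvement of the pivoting step can remove the examples. The bounds concern the stated rules, and we make no claim about all entering rules.

Counters whose high digits reset the low ones are a standard device in such constructions [8] [10]. So is the use of scaling to steer the largest-violation rule [5] [10]. The difficulty here is that almost every row and column must serve as a digit with many values, which leaves almost no nodes for resetting. In our main construction, two random demands reset all the digits, and the higher digits themselves provide the positions among which the lower ones move.

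In Section 2, we recall the algorithm and its upper bound. In Section 3, we define a class of instances. In Section 4, we analyze one iteration on them, and in Section 5, a whole run. In Sections 6 and 7, we prove the lower bounds. In Section 8, we trace a small example.

## 2. The Problem and the Algorithm

Our instances have no salvage costs. For them, the SGTP is

$$
\begin{aligned}
\min\ \ &\Phi(x)=\sum_{(i,j)\in S}c_{ij}x_{ij}+\sum_j\phi_j(w_j)\\
\text{s.t.}\ \ &\sum_{j:(i,j)\in S}x_{ij}+x_{i,n+1}=a_i,\qquad \sum_{i:(i,j)\in S}r_{ij}x_{ij}=w_j,\qquad x\ge0 .
\end{aligned}\tag{2.1}
$$

Here $S$ is the set of available cells, the cells $(i,n+1)$ are slack cells, and $\phi_j(w)=q_j\,\mathbf E(\xi_j-w)^+$. The distribution function $F_j$ of the demand $\xi_j$ is continuous, so $-\phi_j'=q_j(1-F_j)$.

We view rows and columns as nodes and cells as edges. An **A-forest** is a set of cells that meets every row and whose components are trees or one-loop trees. A one-loop component must contain no slack cell, and its loop must have a nonsingular coefficient matrix.

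Given multipliers $u,v$, the **violation** of a cell is $\sigma_{ij}=u_i+r_{ij}v_j-c_{ij}$, or $\sigma_{i,n+1}=u_i$ for a slack cell. A cell is **violated** if its violation is positive. Whenever the equations of (2.1) hold,

$$
\Phi(x)=\sum_i u_ia_i-\sum_{\text{cells}}\sigma_{ij}x_{ij}+\sum_j\bigl(\phi_j(w_j)+v_jw_j\bigr).\tag{2.2}
$$

Let $T(w)$ be the linear program obtained by fixing $w$ in (2.1). For an A-forest $f$, let $E(f)$ be (2.1) with $x=0$ outside $f$ and with the sign restrictions removed. A feasible point of $E(f)$ is optimal exactly when there are multipliers with

$$
\sigma=0\ \text{ on } f,\qquad v_j=q_j(1-F_j(w_j))\ \text{ for all } j.\tag{2.3}
$$

These multipliers are determined by $w$ and $f$. If $(x,w)$ solves $E(f)$ and $x>0$ on $f$, then $(x,w;f)$ is a **base triple**.

**Algorithm 2.1** (Qi [13, Algorithm 7.1], with the mean-value start)

1. Solve $T(\mathbf E\xi)$. Let $x$ be the solution and $f$ its support.
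2. (*Cutting.*) Find an optimal solution $\hat x$ of $E(f)$. Move $x$ along the segment to $\hat x$ as far as nonnegativity permits, and replace $f$ by the new support. Repeat until a base triple is reached.
3. Stop if no cell is violated. Otherwise, choose a violated cell. If it joins two trees of $f$, add it to $f$ (*connecting*) and go to Step 2.

The other cases of Step 3, which include pivoting, are described in [13]. They never occur in our runs.

An **iteration** is one choice of a cell together with the following Step 2. The choice is left open in [13]. The **least-index rule** [3] takes the first violated cell in a numbering given with the instance. The **largest-violation rule**, which is Dantzig's rule, takes a cell with largest $\sigma$.

For continuous distributions, the objective decreases strictly from each base triple to the next [13, Section 7]. This gives the following bound.

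**Proposition 2.2** A sequence of base triples with strictly decreasing objective values has at most $U(m,n)$ members.

**Proof** The value of a base triple is the optimal value of $E(f)$, so no $f$ occurs twice. Orient each tree of $f$ towards the slack column if it contains that column, and otherwise towards one of its columns. In a one-loop tree, orient the loop cyclically and the other cells towards it. Each row now has one outgoing cell, and each of the $n$ ordinary columns has at most one. These cells determine $f$, and they can be chosen in at most $(n+1)^m(m+1)^n$ ways. □

## 3. Schemes and Their Instances

From now on, rows and columns are numbered together as nodes $1,\dots,M$, where $M=m+n$. Put $\tau_j=1$ if node $j$ is a row, and $\tau_j=-1$ if it is a column.

**Definition 3.1** In a **scheme**, the last few nodes are columns called **hubs**. Every node $j$ has a **home** $H(j)$, which is a hub, and a hub is its own home. The first $N$ nodes, none of them a hub, are **movable**. The remaining nodes are **fixed**.

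Each node other than a hub has one or more **options**. An option is a cell joining the node to a higher-numbered node of the other kind, its **parent** for that option. We require:

(a) A fixed node other than a hub has one option, and its parent has the same home.

(b) A movable node $j$ has distinct options numbered $0,1,\dots,2K_j+1$, with $K_j\ge1$. The parent has home $H(j)$ exactly when the option number is odd.

(c) The parents for options $0$, $1$ and $2K_j+1$ are fixed nodes.

The set $S$ consists of all options. □

Option numbers are less than $M$. We call option $2K_j+1$ the **last** option of $j$.

**Definition 3.2** A **state** $s$ chooses an option $s_j$ for every movable node $j$. These cells and the options of the fixed nodes form a forest $f(s)$, with one tree rooted at each hub. A node is **displaced** if it uses an even option, and is **at home** otherwise. Fixed nodes are at home. The state is **regular** if no displaced node has a child. □

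In a regular state, a node at home lies in the tree of its home, by downward induction on its number. A displaced node is a leaf of another tree.

**A. Supplies and transformation coefficients.**

For each movable node $j$, choose numbers $\delta_j>0$, $\gamma_j\ge1$ and $b_j$. Give each option a **factor** $\gamma$ and a **bonus** $b$ as follows:

$$
(\gamma,b)=\begin{cases}(\gamma_j,\ b_j)&\text{for option }0\text{ of }j,\\ (1,\ k\delta_j)&\text{for option }k\ge1\text{ of }j,\\ (1,\ 0)&\text{for the option of a fixed node.}\end{cases}
$$

Put

$$
\Gamma=\max_j\gamma_j,\qquad R=16M\Gamma,\qquad Z=R^{N+1}.
$$

Row $j$ has supply $R^j$. An option of a row has $r=\gamma$, and an option of a column has $r=1/\gamma$.

We call $w$ **near** if $|w_j-R^j|\le1$ for every column $j$ other than a hub. For a hub $H$, let $W_H$ be the sum of $\tau_jR^j$ over the other nodes with home $H$, and write $t_H=w_H-W_H$.

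**Lemma 3.3** Let $s$ be regular. Each near choice of the non-hub values $w_j$ determines a unique solution of the equations of (2.1) supported on $f(s)$. This solution is positive on $f(s)$, and

$$
t_H=\sum_{\substack{j\text{ displaced}\\ \text{in the tree of }H}}\tau_j\gamma^{(j)}R^j-\sum_{\substack{j\text{ displaced}\\ H(j)=H}}\tau_jR^j+\eta_H .\tag{3.1}
$$

Here $\gamma^{(j)}$ is the factor used by $j$, and $|\eta_H|\le M\Gamma$. If all factors in use are 1, then $|\eta_H|\le M$.

If $l$ is the highest displaced node and lies in the tree of $H'$, then, with errors of at most $R^l/8$,

$$
t_{H(l)}\approx-\tau_lR^l,\qquad t_{H'}\approx\tau_l\gamma^{(l)}R^l,\qquad t_H\approx0\ \text{ for the other hubs.}\tag{3.2}
$$

In all cases, $|t_H|\le Z/8$.

**Proof** Let $d_j=R^j$ for a row, and $d_j=w_j$ for a non-hub column. On the cell from $j$ to its parent, put $y_j=x$ if $j$ is a row, and $y_j=rx$ if $j$ is a column. The equations at the non-hub nodes become

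$$
y_j=d_j-\sum_{i\text{ child of }j}\gamma^{(i)}y_i .
$$

They determine $y_1,y_2,\dots$ in turn. Suppose $0<y_i\le d_i$ for $i<j$. Then the sum is at most $2M\Gamma R^{j-1}=R^j/8$, so $0<y_j\le d_j$.

Factors other than 1 occur only at leaves. Hence $w_H$ is the sum of $\tau_j\gamma^{(j)}d_j$ over the non-hub nodes in the tree of $H$. This gives (3.1) and the bounds on $\eta_H$. The terms of (3.1) that do not belong to $l$ total at most $2M\Gamma R^{l-1}=R^l/8$ in absolute value, which gives (3.2). Finally, $|t_H|\le2\Gamma R^N\le Z/8$. □

**B. Demands and costs.**

Choose a regular **starting state** $s^0$. Let $\bar t_H$ be the value of $t_H$ in $s^0$ when $w_j=R^j$ for all non-hub columns.

Choose also an odd, continuous, piecewise linear, strictly decreasing function $g$ on $[-Z,Z]$. Let $B$ bound $|g|$ and the absolute values of all bonuses, and put $P=2M\Gamma B$.

A non-hub column $j$ has demand uniform on $[R^j-1,R^j+1]$ and penalty $q_j=10\Gamma P$. We put $V_j=5\Gamma P$.

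A hub has penalty $q_H=6P$. We choose its distribution, and a number $V_H\in[2P,4P]$, so that

$$
\mathbf E\xi_H=W_H+\bar t_H,\qquad q_H\bigl(1-F_H(W_H+t)\bigr)=V_H+g(t)\quad\text{for }|t|\le Z.\tag{3.3}
$$

There are two cases.

- If $g(t)=-t$, then $Z\le B\le P$. Take $\xi_H$ uniform on the interval of length $6P$ centred at $W_H+\bar t_H$, and $V_H=3P+\bar t_H$.
- Otherwise, take $V_H=3P$ and $F_H(W_H+t)=\frac12-g(t)/(6P)$ for $|t|\le Z$. This leaves the same mass $\pi\ge1/4$ on each side. Spread these masses uniformly over $W_H+[-3Z+\lambda,-Z]$ and $W_H+[Z,3Z+\lambda]$. The mean is $W_H+\pi\lambda$, so we take $\lambda=\bar t_H/\pi$, which satisfies $|\lambda|\le Z/2$.

In every scheme used below, the highest non-hub node with a given home is a row numbered at least $N+3$. Thus $W_H\ge R^{N+3}/2$, and with our parameters all demands are positive.

The cost of an option of $j$ with parent $z$ is

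$$
c=\gamma V_z-b-P\quad(j\text{ a row}),\qquad c=(V_j-b)/\gamma-P\quad(j\text{ a column}).
$$

All these costs are positive. This completes the instance.

**C. Prices.**

Given multipliers, define the **price** of a row by $p_j=-u_j-P$, and that of a column by $p_j=v_j-V_j$. The **value** of option $k$ of $j$, with parent $z$, is

$$
\operatorname{val}_j(k)=\tau_j\gamma p_z+b .
$$

Substitution shows that the violation of this option is $\operatorname{val}_j(k)-\tau_jp_j$ if $j$ is a row, and $(\operatorname{val}_j(k)-\tau_jp_j)/\gamma$ if $j$ is a column.

Therefore, $\sigma=0$ on $f(s)$ means that $p_j=\gamma p_z+\tau_jb$ along every cell of $f(s)$. Any hub prices extend uniquely in this way, and we say that they are **propagated** along $f(s)$. For propagated prices, the violation of option $k$ of $j$ is

$$
\operatorname{val}_j(k)-\operatorname{val}_j(s_j)\quad(j\text{ a row}),\qquad \frac{\operatorname{val}_j(k)-\operatorname{val}_j(s_j)}{\gamma}\quad(j\text{ a column}).\tag{3.4}
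$$

A fixed node has the price of its home. By Definition 3.1(c), the last option of a movable node therefore always has a larger value than option 1.

In a regular state, the price of a node at home differs from that of its home by at most $(M-1)B$. Consequently, for all nodes,

$$
|p_j|\le\Gamma\bigl(\max_H|p_H|+MB\bigr).\tag{3.5}
$$

If all hub prices have absolute value at most $B$, then $|p_j|<P$ for every $j$. In that case, every slack cell has negative violation.

## 4. Minimization, Connecting and Cutting

Two regular states $s,s'$ are **adjacent at $j$** if they differ only at $j$, and exactly one of $s_j,s'_j$ is odd. Both parents of $j$ are then at home, and their homes differ. Hence option $s'_j$ joins two trees of $f(s)$.

**Lemma 4.1** Let $f=f(s)$ for a regular state $s$, or $f=f(s)\cup f(s')$ for adjacent states $s,s'$. Then $E(f)$ has an optimal solution, and $w$ is near in every optimal solution.

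**Proof** The problem is feasible by Lemma 3.3. We first find prices with $\sigma=0$ on $f$ and $|p_H|\le P$ at all hubs.

For $f=f(s)$, propagate zero hub prices. For adjacent states, give price zero to every hub except $H(j)$. The value of the odd option of $j$ has slope $\pm1$ in $p_{H(j)}$, while that of the even option does not depend on $p_{H(j)}$. The two values agree at a price with

$$
|p_{H(j)}|\le(1+\Gamma)(M-1)B+2B\le P.
$$

By (3.5) and the choice of $V_j$ and $q_j$, these prices give $0<v_j<q_j$ for every column. Each function $\phi_j(w_j)+v_jw_j$ then tends to infinity as $|w_j|\to\infty$. On a forest, $w$ determines $x$. By (2.2), the minimum is attained.

At any optimum, (2.3) gives $0\le v_H\le q_H$, so $|p_H|\le4P$. By (3.5), $|p_j|<5\Gamma P$ at each non-hub column. This means that $0<F_j(w_j)<1$, so $w$ is near. □

**Lemma 4.2** For a regular state $s$, the problem $E(f(s))$ has a unique optimal solution, which forms a base triple. Its hub prices are $p_H=g(t_H)$, and no slack cell is violated.

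**Proof** By Lemmas 4.1 and 3.3, every optimal solution is positive on $f(s)$, has near $w$, and has $|t_H|\le Z/8$. Each $\phi_j$ is strictly convex on the corresponding interval. Hence $w$, and so $x$, is unique. The hub prices follow from (2.3) and (3.3). They are bounded by $B$, so no slack cell is violated. □

We now identify a regular state with its base triple. Unless other hub prices are specified, values in a state are computed from the multipliers of that triple.

**Theorem 4.3 (One Iteration)** Let $s,s'$ be adjacent at $j$. Suppose $\operatorname{val}_j(s'_j)>\operatorname{val}_j(s_j)$ both in $s$ and in $s'$. Then option $s'_j$ is violated in $s$. The iteration that enters it connects two trees, cuts only option $s_j$, and ends at $s'$.

**Proof** The option is violated by (3.4), and it joins two trees. Let $x,x'$ be the solutions for $s,s'$. Put $\bar f=f(s)\cup f(s')$, and let $\hat x$ be any optimal solution of $E(\bar f)$. Let $o$ denote the cell of option $s_j$, and $\sigma'_o$ its violation in $s'$. By hypothesis, $\sigma'_o<0$.

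By (2.3), $x'$ is not optimal for $E(\bar f)$. Applying (2.2) with the multipliers of $s'$, we obtain

$$
\Phi(x')>\Phi(\hat x)\ge\Phi(x')-\sigma'_o\hat x_o .
$$

Thus $\hat x_o<0$. Since $x_o>0$, there is a point $x''$ between $x$ and $\hat x$ with $x''_o=0$.

Both ends of this segment have near $w$, by Lemma 4.1, so $x''$ does too. It is supported on $f(s')$, and hence is positive on $f(s')$ by Lemma 3.3. The segment is therefore nonnegative up to $x''$, and not beyond. Cutting stops at $x''$, with support $f(s')$. The next minimization returns the positive solution $x'$, and Step 2 ends. □

## 5. The Counting Theorem

Suppose we are given sets $I_j\subseteq\{1,\dots,j-1\}$ for $1\le j\le N+1$, with $j-1\in I_j$ for $j\ge2$. These are the nodes that $j$ will reset.

**Definition 5.1** For $J\subseteq I_j$, a **$(j,J)$-state** is a state in which

- the nodes of $J$ use option 0;
- the other nodes below $j$ use their last options;
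- node $j$ does not use option 0;
- the nodes above $j$ are at home. □

Such a state is regular, since every node below $j$ has a fixed parent. We take the $(N+1,I_{N+1})$-state as the starting state $s^0$.

Consider the following conditions. "Best" means having strictly the largest value.

**(C1)** In every $(j,J)$-state, the values of each movable node $i\ge j$ increase strictly with the option number.

**(C2)** In every $(j,J)$-state with $j$ displaced, option 0 is best for each $i\in I_j$, and the last option is best for every other $i<j$.

**(C3)** In every $(j,J)$-state with $j$ at home, $\operatorname{val}_i(1)>\operatorname{val}_i(0)$ for each $i\in I_j$.

**(C4)** There are hub prices of absolute value at most $B$ which, propagated along $f(s^0)$, make the option in use best for every movable node.

**Definition 5.2** An entering rule is a **counting rule** if it acts as follows in regular states. If some option 1 is violated, it enters such an option. Otherwise, if some option 0 is violated, it enters such an option. Otherwise, it takes the lowest node with a violated option, and enters the lowest violated option of that node. □

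The least-index rule is a counting rule if we number all options 1 first, then all options 0, and then the other options lexicographically by node and option number. The remaining cells may come last.

**Theorem 5.3 (Counting)** Under (C1)–(C4), Algorithm 2.1 with a counting rule takes at least $\prod_{j=1}^NK_j$ iterations. Each of them is of the kind described in Theorem 4.3.

**Proof** By (3.3) and Lemma 3.3, $T(\mathbf E\xi)$ has a feasible solution with support $f(s^0)$. Condition (C4) gives multipliers with zero violation on $f(s^0)$ and negative violation on every other cell. By (2.2), this solution is the unique optimum of $T(\mathbf E\xi)$. Steps 1 and 2 therefore end at $s^0$.

*Returning.* Consider a $(j,J)$-state with $j$ at home. The violated options 1 are exactly those of the nodes in $J$. This follows from (C1), (C3), and the fact that a last option is better than option 1. Condition (C3) holds both before and after a node of $J$ changes to option 1, so Theorem 4.3 applies. In $|J|$ iterations, all nodes of $J$ return to option 1.

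*Claim.* Suppose no node is displaced, node $j$ uses option 1, and all nodes below $j$ use their last options. Then, after at least $K_1\cdots K_j$ iterations, the algorithm reaches the state that differs from this one only in that $j$ uses its last option.

We prove the claim by induction on $j$. Suppose that $j$ uses option $2k-1$, where $1\le k\le K_j$, and that the other nodes are as in the claim. The algorithm proceeds as follows.

1. The state is a $(1,\emptyset)$-state, so (C1) applies to every movable node. The rule enters option $2k$ of $j$. Condition (C1) also holds in the resulting $(j,\emptyset)$-state, so Theorem 4.3 applies.

2. Now $j$ is displaced. In a $(j,J)$-state of this kind, no option 1 is violated, and the violated options 0 are those of $I_j\setminus J$. This follows from (C1), (C2), and the comparison between option 1 and the last option. Condition (C2) holds before and after each of these options is entered. By Theorem 4.3, the nodes of $I_j$ move to option 0 one at a time.

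3. All nodes below $j$ now use their best options. The rule enters option $2k+1$ of $j$, and Theorem 4.3 applies by (C1).

4. The nodes of $I_j$ return to option 1, as described above.

5. Apply the induction hypothesis to the nodes of $I_j$ in increasing order. All of them reach their last options. If $j\ge2$, this takes at least $K_1\cdots K_{j-1}$ iterations, because $j-1\in I_j$.

The net effect is to move $j$ from option $2k-1$ to option $2k+1$. This happens $K_j$ times, which proves the claim.

From $s^0$, the nodes of $I_{N+1}$ first return to option 1. The claim then applies to them in increasing order. Since $N\in I_{N+1}$, the bound follows. At the end, all movable nodes use their last options, and no cell is violated by (C1). □

The length of the run is due to the entering rule. By (C3) and Theorem 4.3, the nodes of $I_{N+1}$ could move directly to their last options, which would solve the problem in at most $N$ iterations.

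## 6. Lower Bounds for the SGTP

Put $\chi_j=\tau_j(-1)^j$. A scheme is **alternating** if it has two hubs, and the home of each node is the hub with the same value of $\chi$.

For an alternating scheme, take

$$
Q=10M,\qquad \delta_j=Q^{M(N+1-j)},\qquad \gamma_j=Q\delta_j,\qquad b_j=-(3j+2)\gamma_j,\qquad B=Q\Gamma,
$$

and

$$
I_j=\{\,i<j:\ j-i\text{ is odd}\,\}.
$$

Let $g$ be the odd function that interpolates linearly between $g(0)=0$ and the values

$$
g(2\Gamma R^l)=-(3l+1)\ \ (0\le l\le N),\qquad g(R^l/2)=-3l\ \ (1\le l\le N),\qquad g(Z)=-(3N+2).
$$

Since $R>4\Gamma$, this function is strictly decreasing. It is roughly logarithmic, so the hub prices record the number of the highest displaced node.

More precisely, say that hub prices have **level** $l$ if $3l\le|p_H|\le3l+1$ at both hubs and, when $l\ge1$, the sign of $p_H$ is $\chi_H(-1)^l$. If no node is displaced, then $|t_H|\le M\le2\Gamma$, and the level is 0. If $l$ is the highest displaced node of a regular state, then (3.2) gives $R^l/2\le|t_H|\le2\Gamma R^l$ at both hubs. The price has sign $\tau_l$ at $H(l)$ and sign $-\tau_l$ at the other hub. Hence the level is $l$.

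**Lemma 6.1** Propagate hub prices of level $l$, where $0\le l\le N+1$, along the forest of a regular state. Then, for every movable node $i$,

$$
|\operatorname{val}_i(k)-k\delta_i|\le\delta_i/Q\quad(k\ge1),\qquad \gamma_i\le|\operatorname{val}_i(0)|\le Q\gamma_i .\tag{6.1}
$$

Moreover, $\operatorname{val}_i(0)>0$ exactly when $l>i$ and $l-i$ is odd. Conditions (C1)–(C4) hold.

**Proof** The parent for option 0 is fixed. It has the price $p$ of the hub with $\chi=-\chi_i$, so

$$
\operatorname{val}_i(0)=\gamma_i(\tau_ip-3i-2).
$$

For $l\ge1$, the sign of $\tau_ip$ is $-(-1)^{i+l}$. If $l>i$ and $l-i$ is odd, then $\tau_ip\ge3i+3$. In every other case, $\tau_ip\le3i+1$. Also, $|\tau_ip-3i-2|\le6N+6\le Q$. This proves the assertions about option 0.

We prove the first inequality of (6.1), together with $|p_i|\le Q^2\delta_i$, by downward induction on $i$. A fixed parent $z$ has $|p_z|\le3N+4\le\delta_i/Q$. A movable parent $z>i$ has $|p_z|\le Q^2\delta_z\le\delta_i/Q$. This gives the inequality. All values of $i$ are now bounded by $Q^2\delta_i$ in absolute value, and so is $p_i=\tau_i\operatorname{val}_i(s_i)$.

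It follows that options $1,2,\dots$ have strictly increasing values, all between $0$ and $M\delta_i=\gamma_i/10$. Option 0 is best when $l>i$ and $l-i$ is odd, and is worst otherwise.

In a $(j,J)$-state, the level is at most $j$, which gives (C1). If $j$ is displaced, the level is $j$, which gives (C2). If $j$ is at home, the level is 0 or belongs to $I_j$. All members of $I_j$ have the same parity, so (C3) holds. For (C4), take the hub prices $\chi_H(-1)^{N+1}(3N+3)$, which have level $N+1$. □

Lemma 6.1 allows movable nodes to be parents. We use this to make all but at most ten nodes movable.

**Theorem 6.2 (Least-Index Rule)** Let $m,n\ge6$, and put $\alpha=\lfloor m/2\rfloor-2$ and $\beta=\lfloor n/2\rfloor-2$. There are an $m\times n$ SGTP and a numbering of its cells for which Algorithm 2.1 with the least-index rule takes at least

$$
(\alpha/e)^{2\beta}(\beta/e)^{2\alpha}=U(m,n)\,2^{-O(m+n)}
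$$

iterations.

**Proof** Take $\alpha$ pairs of movable rows, with keys $1/\alpha,2/\alpha,\dots,1$, and $\beta$ pairs of movable columns, with keys $1/\beta,2/\beta,\dots,1$. Number these pairs in nonincreasing order of key. The two members of a pair always receive consecutive numbers.

The fixed nodes follow in this order:

- one spare row if $m$ is odd, and one spare column if $n$ is odd;
- a pair of *gate* rows;
- a pair of *gate* columns;
- a pair of *root* rows;
- the pair of hubs.

Assign homes by $\chi$, so that each pair has one member with each home. Attach every fixed row to its home. Attach every fixed non-hub column to the root row with the same home.

For a movable node $j$, consider the pairs of the other kind that lie above $j$. Label the gate pair 0, and label the others $1,\dots,K_j$ in increasing order. Let option $2k+1$ lead to the member of pair $k$ with home $H(j)$, and option $2k$ to the other member. Pair $K_j$ consists of the root rows or the hubs. Hence this is an alternating scheme.

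A row with key $t/\alpha$ has at least $\lceil t\beta/\alpha\rceil-1$ movable column pairs above it. Counting the hubs as well gives $K_j\ge t\beta/\alpha$. The product of $K_j$ over the movable rows is therefore at least

$$
\bigl(\alpha!\,(\beta/\alpha)^\alpha\bigr)^2\ge(\beta/e)^{2\alpha}.
$$

In the same way, the movable columns contribute at least $(\alpha/e)^{2\beta}$. Lemma 6.1 and Theorem 5.3 give the lower bound.

Finally, $(m+1)/\alpha$ and $(n+1)/\beta$ are at most 8, while $2\alpha\ge m-5$ and $2\beta\ge n-5$. The ratio of $U(m,n)$ to the lower bound is thus at most $(8e)^{m+n}(m+1)^5(n+1)^5=2^{O(m+n)}$. □

**Theorem 6.3 (Largest-Violation Rule)** For $m\ge5$ and $n\ge3$, there is an $m\times n$ SGTP on which Algorithm 2.1 with the largest-violation rule takes at least $\lfloor(m-3)/2\rfloor^{n-2}$ iterations, however ties are broken. If $m\log n=O(n)$, this bound is $U(m,n)2^{-O(n)}$.

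**Proof** Put $N=n-2$ and $K=\lfloor(m-3)/2\rfloor$. Let nodes $1,\dots,N$ be movable columns. They are followed by $m$ fixed rows and two hubs. Assign homes by $\chi$, and attach each row to its home.

Rows $N+1$ and $N+2$ are the gates. They are the parents for options 0 and 1, in the order required by Definition 3.1(b). The parents for options $2,\dots,2K+1$ of column $j$ are $2K$ consecutive rows. They begin with whichever of rows $N+3$ and $N+4$ does not have home $H(j)$. This is an alternating scheme with $K_j=K$ for all $j$.

We now change the unit in which each resource is measured. For $\rho_i>0$, replace

$$
a_i,\ r_{ij},\ c_{ij}\qquad\text{by}\qquad a_i/\rho_i,\ \rho_ir_{ij},\ \rho_ic_{ij}.
$$

Dividing the variables of row $i$ by $\rho_i$ identifies the old and new problems $T(w)$ and $E(f)$, and it preserves cutting. The violations in row $i$ are multiplied by $\rho_i$. Take $\rho=4\Gamma$ for the gates, and $\rho=Q^{-t}$ for row $N+2+t$. We show that the largest-violation rule becomes a counting rule.

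By (3.4) and Lemma 6.1, the following hold in a regular state before scaling.

- Option 1 of $j$ is violated only if $j$ uses option 0 and that option is worst. Its violation is then at least $\gamma_j>Q$.
- A violated option 0 has violation between $1/2$ and $Q$.
- Every other option has violation less than $2Q\Gamma$.

After scaling, violated options 1 therefore come first, and violated options 0 come next.

Suppose neither kind is violated. Then a node $j$ with a violated option uses an option numbered at least 1. Its positive violations lie between $\delta_j/2$ and $M\delta_j$ before scaling. Since $Q>2M$, its lowest violated option has the largest scaled violation among its options. Since $\delta_j=Q^M\delta_{j+1}$, that option also exceeds every option of a higher node. The rule is thus a counting rule, and Theorem 5.3 gives at least $K^{n-2}$ iterations.

As $(m+1)/K\le7$, we have $U(m,n)/K^{n-2}\le7^n(m+1)^2(n+1)^m$. This proves the last assertion. □

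For $m=n$, Theorem 6.3 gives $n^{(1-o(1))n}$ iterations, whereas Theorem 6.2 gives $n^{(2-o(1))n}$. We do not know whether the largest-violation rule can attain the larger bound.

## 7. Unit Coefficients and Uniform Demands

Section 6 uses large factors and two specially chosen densities. We can dispense with both, at the cost of a lower-order term in the exponent.

**Theorem 7.1** Let $\mu,\nu\ge2$ be integers, and let $m>4\mu$ and $n>4\nu$. There is an $m\times n$ instance with all $r_{ij}=1$ and all demands uniform, together with a numbering of its cells, for which Algorithm 2.1 with the least-index rule takes at least

$$
(\mu-1)^{n-4\nu}(\nu-1)^{m-4\mu}
$$

iterations. For suitable $\mu$ and $\nu$, this is $U(m,n)^{1-o(1)}$ as $\min(m,n)\to\infty$.

**Proof** Use four hubs $H_1,\dots,H_4$. Each is the home of $\mu$ fixed rows and $\nu$ fixed columns, counting itself. Attach the fixed rows to their home, and each fixed non-hub column to a fixed row with the same home. Number the nodes in the order: movable rows, movable columns, fixed non-hub columns, fixed rows, hubs.

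The homes of the movable columns alternate between $H_1$ and $H_2$. Those of the movable rows alternate between $H_3$ and $H_4$, and the highest movable row has home $H_4$. All parents are fixed nodes, whose homes are given in Table 1.

| Node $j$ | Odd options | Option 0 | Options $2,4,\dots,2K_j$ | $K_j$ |
|---|---|---|---|---|
| column | $H(j)$ | the other of $H_1,H_2$ | $H_3$ | $\mu-1$ |
| row | $H(j)$ | the other of $H_3,H_4$ | $H_1$ | $\nu-1$ |

Table 1

Take $\gamma_j=1$, $b_j=0$, $\delta_j=3R^j$, $g(t)=-t$ and $B=Z$. All coefficients are then 1, and all demands are uniform. If the parent for option $k$ of $i$ has home $H$, then

$$
\operatorname{val}_i(k)=k\delta_i+\tau_ip_H .\tag{7.1}
$$

*Condition (C1).* In a $(j,J)$-state, Lemma 3.3 gives $|p_H|\le9R^j/8$. For $i\ge j$, any two hub prices differ by less than $\delta_i$. Now apply (7.1).

*Condition (C2).* Suppose $j$ is displaced in a $(j,J)$-state. By (3.2), the following holds up to errors of $R^j/8$. One of $H_1,H_2$ has price $-R^j$, and we call it *cheap*. One of $H_3,H_4$ has price $R^j$, and we call it *dear*. The other two hubs have price 0. If $j$ is a column, then $H(j)$ is cheap and $H_3$ is dear. If $j$ is a row, then $H_1$ is cheap and $H(j)$ is dear.

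Define $I_j$ as the set of nodes $i<j$ whose home is neither cheap nor dear. Our assignment of homes gives $j-1\in I_j$ for $j\ge2$.

For $i<j$, all bonuses lie between 0 and $3MR^{j-1}<R^j/4$. The cheap and dear prices are separated from the others by at least $3R^j/4$. By (7.1), the best option of a column therefore leads to the cheap tree, and that of a row to the dear tree. By Table 1, this is option 0 if $i\in I_j$, and the last option otherwise.

*Condition (C4).* Give price $-Z$ to the one of $H_1,H_2$ that is not $H(N)$, price $Z$ to $H_3$, and price 0 to the other hubs. Call the first hub cheap and the second dear, and define $I_{N+1}$ as above. Then $N\in I_{N+1}$, and the argument for (C2) applies with $j=N+1$.

*Condition (C3).* Suppose $j$ is at home, so that only the nodes of $J$ are displaced. All columns of $I_j$ have the same home, and so do all rows of $I_j$. In (3.1), a column using option 0 contributes only at $H_1,H_2$, and a row using option 0 only at $H_3,H_4$.

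Let $i\in I_j$, and let $H'$ be the home of its parent for option 0. It follows from (3.1) that $\tau_ip_{H(i)}\ge-M$ and $\tau_ip_{H'}\le M$. Hence

$$
\operatorname{val}_i(1)-\operatorname{val}_i(0)\ge\delta_i-2M>0 .
$$

Theorem 5.3 now gives the bound. For $\mu=\lceil m/\log m\rceil$ and $\nu=\lceil n/\log n\rceil$, its logarithm is $(1-o(1))(n\log m+m\log n)$, which equals $(1-o(1))\log U(m,n)$. □

## 8. An Example

Take the instance of Theorem 6.3 with $m=7$ and $n=4$. Nodes 1 and 2 are movable columns, nodes $3,\dots,9$ are rows, and nodes 10 and 11 are hubs. Hub 11 is the home of column 1 and of the even rows. Hub 10 is the home of column 2 and of the odd rows. Table 2 lists the parents.

| Option | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Column 1 | 3 | 4 | 5 | 6 | 7 | 8 |
| Column 2 | 4 | 3 | 6 | 7 | 8 | 9 |

Table 2

Here $I_2=\{1\}$ and $I_3=\{2\}$. The mean-value start is $(s_1,s_2)=(5,0)$, and the run has 17 iterations:

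$$
\begin{aligned}
(5,0)&\to(5,1)\\
&\to(5,2)\to(0,2)\to(0,3)\to(1,3)\to(2,3)\to(3,3)\to(4,3)\to(5,3)\\
&\to(5,4)\to(0,4)\to(0,5)\to(1,5)\to(2,5)\to(3,5)\to(4,5)\to(5,5).
\end{aligned}
$$

Each time column 2 leaves the tree of hub 10, the price in that tree falls. This attracts column 1 to option 0, where it consumes a large amount of the cheap resource. When column 2 returns, option 0 becomes the worst choice for column 1, which then passes through all its options again.

## References

[1] K. Ashutosh, S. Consul, B. Dedhia, P. Khirwadkar, S. Shah and S. Kalyanakrishnan, "Lower bounds for policy iteration on multi-action MDPs", arXiv:2009.07842 (2020).

[2] M. Blanchard, J. A. De Loera and Q. Louveaux, "On the length of monotone paths in polyhedra", arXiv:2001.09575 (2020).

[3] R. G. Bland, "New finite pivoting rules for the simplex method", Math. Oper. Res. 2, pp. 103–107 (1977).

[4] J. A. De Loera, J. Haddock and L. Rademacher, "The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential", Proc. 50th ACM Symposium on Theory of Computing (2018).

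[5] Y. Disser and N. Mosis, "A unified worst case for classical simplex and policy iteration pivot rules", arXiv:2309.14034 (2023).

[6] Y. Disser and N. Mosis, "Wolfe's minimum-norm-point method generalizes the simplex method", arXiv:2611.12680 (2026).

[7] S. Elmaghraby, "Allocation under uncertainty when the demand has a continuous distribution function", Management Sci. 6, pp. 270–294 (1960).

[8] J. Fearnley, "Exponential lower bounds for policy iteration", arXiv:1003.3418 (2010).

[9] A. R. Ferguson and G. B. Dantzig, "The allocation of aircraft to routes", Management Sci. 3, pp. 45–73 (1956).

[10] V. Klee and G. J. Minty, "How good is the simplex algorithm?", in "Inequalities III" (O. Shisha, ed.), pp. 159–175, Academic Press, New York, 1972.

[11] I. Pak, "Four questions on Birkhoff polytope", Ann. Comb. 4, pp. 83–90 (2000).

[12] L. Qi, "Forest iteration method for stochastic transportation problem", Math. Programming Study 25, pp. 142–163 (1985).

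[13] L. Qi, "The A-forest iteration method for the stochastic generalized transportation problem", Working Paper WP-84-58, IIASA, Laxenburg, 1984; also Math. Oper. Res. 12, pp. 1–21 (1987). Statement numbers refer to the working paper.

[14] N. Zadeh, "A bad network problem for the simplex method and other minimum cost flow algorithms", Math. Programming 5, pp. 255–266 (1973).
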